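# On interconnection rules for signed scaled graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed scaled graph (SSG) uses the Hilbert transform to tell phase lead from phase lag in nonlinear systems. We determine how much this sign can contribute to the analysis of interconnections. We consider scalar systems whose SSGs are bounded by open lead or lag regions, joined to the real axis by hyperbolic arcs. For a class of constant-gain networks that includes series, parallel and feedback connections, we find the tightest interconnection rule. It is the unsigned rule, cut in half along the real axis if the network satisfies a reciprocity identity, and unchanged otherwise. In a series connection, lead and lag therefore add up in the worst case instead of cancelling. In a feedback loop, any overlap of the unsigned bounds allows instability under the signed bounds. These lower bounds hold already for causal, time-invariant, finite-dimensional Lipschitz systems. For an exactly known stable linear network and compact hyperbolically convex bounds, we show that constant scalings and Hilbert multipliers exactly characterize a uniform gain bound.

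## I. Introduction

Loop shaping rests on the fact that the phases of linear time-invariant (LTI) systems add, so that lead in one component offsets lag in another. The scaled graph (SG) extends the Nyquist diagram to nonlinear systems and comes with rules for sums, products and feedback [2]–[4]. Its phase is unsigned, however, and these rules cannot offset lag by lead.

Van den Eijnden, Chen, Scheres, Chaffey and Lanzon [1] proposed to attach a sign to the phase by means of the Hilbert transform. Their signed scaled graph distinguishes lead filters from lag filters. In their main example, the signed graphs are separated for every gain $k>0$, whereas the unsigned graphs are separated only for $k<8$. They leave interconnection rules for the SSG as an open problem.

Several earlier results bear on this problem. The Hilbert transform was used in [5] to define a different nonlinear phase, for which parallel and feedback connections were studied. For matrices, the SSG is related to the Davis–Wielandt shell in [6], and separation is shown to be exact for mirror-symmetric regions in [7]. Converse results for quadratic constraints go back to [8], [9]; see also [10]. We borrow their strategy of first finding worst-case signals and then building systems that produce them. The second step is the difficulty here. A causal system must keep the sign of a noncausal quantity fixed for every input, although that quantity may average to zero on the worst-case signals.

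Our contributions are as follows. First, we construct time-invariant lead and lag systems with a prescribed multi-tone steady state and a prescribed bound on the SSG (Theorem 1). Second, we use them to find the tightest SSG rule for the regions and networks defined below (Theorem 2). The signs of the components can determine the sign of the network, but they never sharpen its unsigned bound. Third, we obtain the corresponding limits for feedback stability (Theorems 3 and 4). In the example of [1], the threshold $k=8$ is optimal among tests that apply to nonlinear systems, use only the two SSGs, and tolerate small errors in them.

Section II contains preliminaries and a motivating example. Section III presents the construction, Section IV the interconnection rule, and Section V the stability results. Section VI concludes.

**Notation.** Signals in $\mathcal L_2$ are real, scalar, square-integrable, and zero for $t<0$. The extended space is $\mathcal L_{2e}$. We write $\tilde u(\omega)=\int u(t)e^{-j\omega t}dt$. The Hilbert transform $\hat u$ has Fourier transform $-j\operatorname{sgn}(\omega)\tilde u$. A star denotes conjugation, or the conjugate transpose. For $\sigma=\pm1$, let $\mathbb C_\sigma=\{z:\sigma\operatorname{Im}z\ge0\}$.

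## II. Preliminaries and motivation

### A. Signed scaled graphs

A *system* is a causal map $H:\mathcal L_2\to\mathcal L_2$ with $\|H(u)\|\le C\|u\|$, extended causally to $\mathcal L_{2e}$. As in [5], we use the complex inner product
$$[u,y]=\langle u,y\rangle-j\langle\hat u,y\rangle=\frac1\pi\int_0^\infty\tilde u^*\tilde y\,d\omega .$$
For $u\ne0$, let $Z(u,y)$ be the set of $z\in\mathbb C$ with
$$\operatorname{Re}z=\frac{\operatorname{Re}[u,y]}{\|u\|^2},\qquad |z|=\frac{\|y\|}{\|u\|},\qquad \operatorname{Im}z\cdot\operatorname{Im}[u,y]\ge0 .$$
This set is a point or a conjugate pair. It meets $\mathbb C_\sigma$ exactly when $\sigma\operatorname{Im}[u,y]\ge0$, and it is real exactly when $y$ is a real multiple of $u$. For $a,b\in\mathbb C^m$ we define $Z(a,b)$ in the same way, with $[a,b]=a^*b$. Then
$$\mathrm{SSG}(H)=\bigcup_{u\ne0}Z(u,H(u)),\qquad \mathrm{SG}(H)=\mathrm{SSG}(H)\cup\mathrm{SSG}(H)^* .$$
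Lead lies in the upper half-plane, as in the examples of [1]. The opposite convention reflects all graphs and changes none of our conclusions.

Consider the feedback loop
$$u_1=w-y_2,\qquad u_2=y_1,\qquad y_i=H_i(u_i).\tag{1}$$
It is *well-posed* if $u_1\mapsto w$ has a causal inverse on $\mathcal L_{2e}$, and *finite-gain stable* if moreover $\|u_1\|\le C\|w\|$. Suppose the loop of $H_1$ and $\tau H_2$ is well-posed for all $\tau\in(0,1]$. The unsigned test [1, Thm. 1] gives finite-gain stability if
$$1+\tau z_1z_2\ne0\quad\text{for all }\tau\in[0,1],\ z_i\in\overline{\mathrm{SG}(H_i)}.\tag{2}$$

### B. Lead and lag regions

The map $\kappa(z)=(\operatorname{Re}z,|z|^2)$ is a homeomorphism from $\mathbb C_\sigma$ onto the convex set $\{(p,q):q\ge p^2\}$. A set $K\subset\mathbb C_\sigma$ is *h-convex* (hyperbolically convex, cf. [3], [4]) if $\kappa(K)$ is convex. We write $\operatorname{hco}$ for the corresponding hull. If $K$ is compact and h-convex, the sets
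$$K^\varepsilon=\{z\in\mathbb C_\sigma:\operatorname{dist}(\kappa(z),\kappa(K))<\varepsilon\}$$
are h-convex and form a neighbourhood basis of $K$ in $\mathbb C_\sigma$.

**Definition 1 (Regions).** A *$\sigma$-region* is a nonempty, relatively open set $R\subset\mathbb C_\sigma$ such that each $z\in R$ satisfies $\operatorname{hco}\{z,c\}\subset R$ for some real $c$. It is a lead region if $\sigma=1$ and a lag region if $\sigma=-1$.

Every relatively open h-convex set that meets the real axis is a region. So is every sector
$$S_\sigma(\theta)=\{z\ne0:0\le\sigma\arg z<\theta\},\qquad 0<\theta\le\pi .$$

A *$\sigma$-filter* is a nonconstant, stable, proper, real-rational $G$ with $\sigma\operatorname{Im}G(j\omega)\ge0$ for $\omega>0$. By Plancherel's theorem, the closure of its SSG is
$$K(G)=\operatorname{hco}\{G(j\omega):0\le\omega\le\infty\}.$$
This set contains the real point $G(0)$, so every $K(G)^\varepsilon$ is a region.

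### C. Motivating example

**Example 1 (Lead against lag).** Connect in series two systems with SSGs in $S_{-1}(\theta_1)$ and $S_{1}(\theta_2)$. If both are LTI, the phase of the frequency response lies between $-\theta_1$ and $\theta_2$. The unsigned graphs only bound its magnitude by $\theta_1+\theta_2$.

A similar gap occurs in the example of [1],
$$G_1(s)=\frac{k}{(s+1)^2},\qquad G_2(s)=\frac{s}{s+1}.\tag{3}$$
This loop is stable for all $k>0$. The minimum of $\operatorname{Re}z$ on $K(G_1)$ is $-k/8$, and $\operatorname{Re}(1/z)=1$ on $K(G_2)\setminus\{0\}$. Hence (2) holds exactly for $k<8$.

We ask how much of either gap the signs can recover for nonlinear systems. ∎

## III. Lead and lag systems with a prescribed steady state

We call a system *regular* if it has finite incremental gain and a finite-dimensional realization
$$\dot x=f(x,u),\qquad y=h(x)+cu,\qquad x(0)=0,$$
with $f,h$ globally Lipschitz. The number $c$ is its feedthrough. For regular systems with $c_1c_2\ne-1$, the loop (1) reduces to a globally Lipschitz differential equation and is well-posed.

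Fix $m\ge2$ distinct frequencies $\omega_1,\dots,\omega_m>0$. For $a\in\mathbb C^m$, put
$$\mathsf t_a(t)=2\operatorname{Re}\sum_k a_ke^{j\omega_kt}.$$
An *envelope* is a real, locally absolutely continuous function $A$ on $[0,\infty)$ with $A(0)=0$ and $\dot A\in\mathcal L_2$. We say that $H$ *maps $a$ to $b$* if there is a constant $C$ such that
$$\|H(A\mathsf t_a+f)-A\mathsf t_b\|\le C(\|\dot A\|+\|f\|)\tag{4}$$
for all envelopes $A$ and all $f\in\mathcal L_2$.

For a stable proper rational filter $Q$, possibly with complex coefficients,
$$Q(Ae^{j\omega t})-Q(j\omega)Ae^{j\omega t}=Q_1(\dot Ae^{j\omega t}),\qquad Q_1(s)=\frac{Q(s)-Q(j\omega)}{s-j\omega}.\tag{5}$$
Since $Q_1$ is stable, a real filter $Q$ maps $a$ to $(Q(j\omega_k)a_k)_k$.

Fix a compactly supported envelope $A$ with $\|A\|^2=1/2$, and put $A_T(t)=T^{-1/2}A(t/T)$. The spectrum of $A_T$ concentrates at zero as $T\to\infty$, so
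$$\|\dot A_T\|\to0,\qquad [A_T\mathsf t_a,A_T\mathsf t_b]\to a^*b.\tag{6}$$

**Theorem 1.** *Let $G$ be a $\sigma$-filter with $\operatorname{Im}G(j\omega_k)\ne0$ for all $k$. Let $a,b\in\mathbb C^m$, with no entry of $a$ zero, and let $z\in Z(a,b)\cap\mathbb C_\sigma$. Put $K=\operatorname{hco}(K(G)\cup\{z\})$. For every $\varepsilon>0$ there is a regular system $H$ with feedthrough $G(\infty)$ such that*

1. *$H$ maps $a$ to $b$;*
2. *$\mathrm{SSG}(H)\subset K^\varepsilon$;*
3. *every point of $\mathrm{SSG}(G)$ is within distance $\varepsilon$ of $\mathrm{SSG}(H)$.*

The proof is in the Appendix. Since $K^\varepsilon\subset\mathbb C_\sigma$, the sign is correct for every input. This includes the case $\operatorname{Im}a^*b=0$, in which the prescribed steady state leaves no margin.

The system estimates the tones in its input. It behaves like $G$ unless the input has recently been close to the pattern $a$. Near that pattern, it adds lead (or lag) in proportion to the deviation from the pattern, and this outweighs the transient errors.

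**Corollary 1.** *Let $R$ be a region. If no entry of $a$ is zero and $Z(a,b)$ meets $R$, then some regular $H$ with $\mathrm{SSG}(H)\subset R$ maps $a$ to $b$. Its feedthrough can be chosen freely in some open interval.*

*Proof.* Take $z\in Z(a,b)\cap R$ and a real $c$ with $\operatorname{hco}\{z,c\}\subset R$. This inclusion persists under small changes of $c$. Apply Theorem 1 to $G=c-\sigma\varepsilon/(s+1)$ with $\varepsilon$ small. ∎

## IV. Interconnection rules

### A. Networks

Consider free signals $w_1,\dots,w_\ell$ and components $y_i=H_i(u_i)$, $i=1,\dots,n$, where $\ell,n\ge1$. Put $N=\ell+n$ and $\xi=(w_1,\dots,w_\ell,y_1,\dots,y_n)$. A *network* is given by vectors $p_i,q_i\in\mathbb R^N$ through
$$u_i=p_i^\top\xi,\qquad y_i=q_i^\top\xi,\qquad i=0,\dots,n.$$
For $i\ge1$, the vector $q_i$ is the coordinate vector of $y_i$, and $p_i\ne0$ involves only the free signals and $y_1,\dots,y_{i-1}$. The vectors $p_0,q_0$ are linearly independent and define the external input $u_0$ and output $y_0$. This form includes the loop (1): take $u_1$ as the free signal, $u_0=u_1+y_2$ and $y_0=y_1$.

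Let a $\sigma_i$-region $R_i$ be given for each component. We compare two sets.

* The *signed rule* $\mathcal S$ is the closure of the union of $Z(u_0,y_0)$ over all systems with $\mathrm{SSG}(H_i)\subset R_i$ and all free signals with $u_0\neq0$. It is the smallest closed bound on the network's SSG that follows from the bounds $R_i$.
* The *unsigned rule* $\mathcal U$ is the closure of the union of $Z(u_0,y_0)\cup Z(u_0,y_0)^*$ over all admissible $\xi\in\mathcal L_2^N$. Admissible means that $u_0\ne0$ and, for each $i\ge1$, either $u_i=y_i=0$, or $u_i\ne0$ and $Z(u_i,y_i)\subset R_i\cup R_i^*$.

The set $\mathcal U$ involves only lengths and angles of $N$ Euclidean vectors. It ignores signs, causality and time invariance. Clearly $\mathcal S\subset\mathcal U$.

**Definition 2 (Reciprocity).** Put $\Omega_i=p_iq_i^\top-q_ip_i^\top$. The network is *$\sigma_0$-reciprocal* if
$$\sigma_0\Omega_0=\sum_{i=1}^n\lambda_i\sigma_i\Omega_i\quad\text{for some }\lambda_i\ge0.\tag{7}$$

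We have $\Omega_iq_i=p_i\ne0$ and $\Omega_lq_i=0$ for $1\le l<i$. Thus $\Omega_1,\dots,\Omega_n$ are linearly independent. As $\Omega_0\neq0$, (7) holds for at most one sign $\sigma_0$.

### B. The tightest rule

**Theorem 2.** *For every network and all regions $R_1,\dots,R_n$,*
$$\mathcal S=\begin{cases}\mathcal U\cap\mathbb C_{\sigma_0}&\text{if the network is $\sigma_0$-reciprocal},\\ \mathcal U&\text{if it is reciprocal for neither sign.}\end{cases}$$
*In particular, $\mathcal S\cup\mathcal S^*=\mathcal U$. The same holds if the components are required to be regular.*

*Proof. Upper bound.* If (7) holds, every real skew-symmetric bilinear form $B$ on $\mathcal L_2$ satisfies
$$\sigma_0B(u_0,y_0)=\sum_i\lambda_i\sigma_iB(u_i,y_i).\tag{8}$$
For $B=\operatorname{Im}[\cdot,\cdot]$, each term on the right is nonnegative. If the sum is positive, then $Z(u_0,y_0)\subset\mathbb C_{\sigma_0}$.

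Suppose the sum is zero, and let $\lambda_i>0$. Either $u_i=y_i=0$, or $Z(u_i,y_i)$ is conjugate symmetric and contained in $\mathbb C_{\sigma_i}$, hence real. In both cases $u_i,y_i$ are linearly dependent. Then (8) vanishes for every $B$, so $u_0,y_0$ are dependent and $Z(u_0,y_0)$ is real.

*Lower bound.* Suppose the network is not $(-\sigma)$-reciprocal. It suffices to show that regular components give $\mathcal U\cap\mathbb C_\sigma\subset\mathcal S$. By Farkas' lemma there is a real skew-symmetric matrix $Y$ with
$$\sigma p_0^\top Yq_0>0,\qquad \sigma_ip_i^\top Yq_i\ge0\quad(i\ge1).\tag{9}$$

Call a real matrix $X\succeq0$ *feasible* if, for all $i\ge1$,
$$p_i^\top Xp_i>0,\qquad \frac{(p_i^\top Xq_i,\ q_i^\top Xq_i)}{p_i^\top Xp_i}\in\kappa(R_i).$$
There is a feasible $X'\succ0$. To obtain it, take the free signals orthonormal and successively set $y_i=c_iu_i+e_i$. Here $c_i\in R_i\cap\mathbb R$, and $e_i\ne0$ is small and orthogonal to all earlier signals. Let $X'$ be the Gram matrix of the resulting $\xi$.

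Now let $\xi$ be admissible, with real Gram matrix $X$, and let $z$ be the point of $\mathcal U\cap\mathbb C_\sigma$ that it generates. Such points are dense in $\mathcal U\cap\mathbb C_\sigma$. For small $\varepsilon>0$, the matrix $X+\varepsilon X'$ is feasible. For indices with $u_i\neq0$ this follows from openness of $R_i$, and for the others from feasibility of $X'$. Choose $\varepsilon'>0$ so small that
$$\Gamma=X+\varepsilon X'+j\varepsilon'Y\succ0 .$$

Write $\Gamma=V^*V$ with $V\in\mathbb C^{N\times N}$, and put $a_i=Vp_i$, $b_i=Vq_i$. After multiplying $V$ on the left by a generic unitary matrix, no $a_i$ has a zero entry. By feasibility and (9), $Z(a_i,b_i)$ meets $R_i$ for $i\ge1$. Fix $N$ distinct positive frequencies. Corollary 1 gives regular systems $H_i$ with $\mathrm{SSG}(H_i)\subset R_i$ that map $a_i$ to $b_i$.

Take as free signals $A_T\mathsf t_v$, where $v$ runs through the first $\ell$ columns of $V$. By (4) and induction on $i$, we get $\|y_i-A_T\mathsf t_{b_i}\|\to0$ as $T\to\infty$. Since $\sigma\operatorname{Im}a_0^*b_0>0$, (6) shows that $Z(u_0,y_0)$ converges to the single point $Z(a_0,b_0)\subset\mathbb C_\sigma$. That point tends to $z$ as $\varepsilon\to0$. ∎

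### C. Parallel, feedback and series connections

For a parallel connection, $\Omega_0=\Omega_1+\Omega_2$. It is reciprocal exactly when the two signs agree. For the loop (1), $\Omega_0=\Omega_1-\Omega_2$. It is reciprocal exactly when the signs differ. In both reciprocal cases the network inherits the sign of $H_1$, and Theorem 2 shows that the signs yield nothing more. Series connections are never reciprocal.

**Corollary 2.** *Connect $n\ge2$ systems in series, with $R_i=S_{\sigma_i}(\theta_i)$ and $\theta=\sum_i\theta_i\le\pi$. For every choice of signs,*
$$\mathcal S=\{\rho e^{j\varphi}:\rho\ge0,\ |\varphi|\le\theta\}.$$

*Proof.* The entry of $\Omega_0$ that links the free signal to $y_n$ is nonzero, and that entry vanishes in $\Omega_1,\dots,\Omega_n$. So (7) fails and $\mathcal S=\mathcal U$. The triangle inequality for angles confines $\mathcal U$ to the stated sector. Vectors in a common plane fill a dense subset of it. ∎

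Thus a lag of less than $30^\circ$ followed by a lead of less than $30^\circ$ can give a phase arbitrarily close to $-60^\circ$. Two such lags can give a phase arbitrarily close to $+60^\circ$. Even exact knowledge of a lead compensator does not prevent the first effect.

**Example 2 (A known lead compensator).** The filter $C(s)=(1+\alpha s)/(1+s)$, $\alpha>1$, has maximal lead $\varphi=\arcsin\frac{\alpha-1}{\alpha+1}$. Let $\theta>0$ and $\theta+\varphi\le\pi/2$. We show that regular systems with $\mathrm{SSG}(H)\subset S_{-1}(\theta)$ give points of $\mathrm{SSG}(CH)$ with phase arbitrarily close to $-(\theta+\varphi)$.

The angle between $b=(\sqrt\alpha,1)$ and $b'=\operatorname{diag}(1,\alpha)b$ is $\varphi$. Choose $a\in\mathbb R^2$ with nonzero entries, at an angle $\theta'<\theta$ from $b$ on the side away from $b'$. For small $\varepsilon>0$ and any two frequencies, Corollary 1 gives an $H$ that maps $a$ to $e^{-j\varepsilon}b$. As $\omega_1\to0$ and $\omega_2\to\infty$, the image of $a$ under $CH$ tends to $e^{-j\varepsilon}b'$. The point $Z(a,e^{-j\varepsilon}b')$ has phase $-\arccos(\cos\varepsilon\cos(\theta'+\varphi))$, and (6) gives the claim. ∎

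## V. Feedback stability

### A. Systems known through their graphs

**Theorem 3.** *(a) Let $R_1,R_2$ be regions, and suppose $z_1z_2=-1$ for some $z_i\in R_i\cup R_i^*$. Then there are regular systems with $\mathrm{SSG}(H_i)\subset R_i$ such that (1) is well-posed and some $w\in\mathcal L_2$ produces an unbounded $u_1\notin\mathcal L_2$.*

*(b) Let $G_i$ be $\sigma_i$-filters with $G_1(\infty)=0$, and suppose $z_1z_2=-1$ for some $z_i\in K(G_i)\cup K(G_i)^*$. Then the same instability occurs for regular systems with $\mathrm{SSG}(H_i)\subset\mathbb C_{\sigma_i}$ arbitrarily close to $\mathrm{SSG}(G_i)$ in Hausdorff distance. The loop of $H_1$ and $\tau H_2$ is well-posed for every $\tau$.*

*Proof.* Choose $a\in\mathbb R^2$, and obtain $b$ by rotating $a$ through $\arg z_1$ and scaling by $|z_1|$. For generic $a$, neither vector has a zero entry. Since both are real,
$$Z(a,b)=\{z_1,z_1^*\},\qquad Z(b,-a)=\{z_2,z_2^*\}.$$
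Take $H_1$ mapping $a$ to $b$ and $H_2$ mapping $b$ to $-a$. For (a), use Corollary 1 with $c_1c_2\ne-1$. For (b), use Theorem 1 at two frequencies where neither $G_i$ is real. In that case $K=K(G_i)$ and $c_1=0$.

Let $A(t)=(1+t)^{1/3}-1$ and $u_1=A\mathsf t_a$. Applying (4) twice gives $w=u_1+H_2(H_1(u_1))\in\mathcal L_2$. By well-posedness, $u_1$ is the response to $w$. ∎

### B. Exactly known linear dynamics

The sign can be useful when the rest of the loop is known. Let $M$ be a stable, proper, real-rational $n\times n$ transfer matrix, and consider $u=My+w$ with $y_i=H_i(u_i)$.

**Theorem 4.** *Let $K_i\subset\mathbb C_{\sigma_i}$ be compact h-convex sets that meet the real axis. The following are equivalent.*

*(i) There are $\varepsilon,\rho>0$ such that $\|u\|\le\rho\|u-My\|$ for all $u\in\mathcal L_2^n$ and all systems with $\mathrm{SSG}(H_i)\subset K_i^\varepsilon$.*

*(ii) There are real $\alpha_i,\beta_i,\gamma_i$ and $\lambda_i\ge0$ such that $\alpha_i+\beta_i\operatorname{Re}z+\gamma_i|z|^2>0$ on $K_i$, and*
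$$\sum_i\big(\alpha_i|u_i|^2+\beta_i\operatorname{Re}u_i^*y_i+\gamma_i|y_i|^2+\lambda_i\sigma_i\operatorname{Im}u_i^*y_i\big)<0\tag{10}$$
*whenever $0\ne y\in\mathbb C^n$, $\omega\in[0,\infty]$ and $u=M(j\omega)y$.*

*The equivalence also holds if (i) is restricted to regular systems.*

*Proof.* That (ii) implies (i) is the usual multiplier argument [5], [12]. Let $Q(u,y)$ be the form in (10), evaluated on signals with $[\cdot,\cdot]$ as inner product. For small $\varepsilon$, the components give $Q(u,y)\ge0$. By compactness and (10), $Q(My,y)\le-c\|y\|^2$ for some $c>0$. Hence $c\|y\|^2\le C\|w\|(\|y\|+\|w\|)$, which gives (i).

For the converse, let $\mathcal C\subset\mathbb R^{4n}$ be the convex hull of the points
$$\big(|u_i|^2,\ \operatorname{Re}u_i^*y_i,\ |y_i|^2,\ \sigma_i\operatorname{Im}u_i^*y_i\big)_{i=1}^n$$
with $|y|=1$, $u=M(j\omega)y$ and $\omega\in[0,\infty]$. This set is compact. Let $\mathcal K$ be the product of the closed convex cones $\{(t,t\kappa(z),t'):t,t'\ge0,\ z\in K_i\}$. If $\mathcal C\cap\mathcal K=\emptyset$, some linear functional is negative on $\mathcal C$ and nonnegative on $\mathcal K$. Its coefficients satisfy (ii) after a small increase of each $\alpha_i$.

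So if (ii) fails, the two sets meet. Absorbing the convex weights, we obtain frequencies $\omega_k\in[0,\infty]$ and vectors $u^k=M(j\omega_k)y^k$, $k=1,\dots,m$. We may take $m\ge2$ by adding a zero vector. Put $a_i=(u_i^k)_k$ and $b_i=(y_i^k)_k$. For each $i$, either $a_i=b_i=0$, or $a_i\ne0$ and $Z(a_i,b_i)$ meets $K_i$. The second case occurs at least once.

Apply to all $a_i,b_i$ a unitary matrix close to the identity, so that the nonzero $a_i$ have no zero entries. Move the frequencies slightly, within $[0,\infty]$, to distinct finite positive values. This preserves each $Z(a_i,b_i)$ and leaves the residuals $u^k-M(j\omega_k)y^k$ arbitrarily small.

For any $\varepsilon>0$, realize the nonzero pairs by Corollary 1 in $K_i^\varepsilon$, and use constant gains in $K_i$ for the others. With $u_i=A_T\mathsf t_{a_i}$, (4)–(6) show that $\|u-My\|/\|u\|$ can be made arbitrarily small. Thus (i) fails. ∎

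If (ii) holds for $\tau M$ for all $\tau\in[0,1]$, compactness makes the bound in (i) uniform in $\tau$. If these loops are also well-posed, the homotopy argument of [12] gives finite-gain stability.

**Example 3 (Lead against lag revisited).** Consider (3) with $k\ge8$. There is a $z_1\in K(G_1)$ with $\operatorname{Re}z_1=-1$, and then $-1/z_1\in K(G_2)\cup K(G_2)^*$. Theorem 3(b) gives an unstable loop of a lag system and a lead system whose SSGs are arbitrarily close to those of (3). For $k<8$, all sufficiently close SSGs satisfy (2). The threshold $8$ is therefore optimal among tests for nonlinear systems that use only the SSGs and tolerate small errors in them, even errors that preserve both signs.

These unstable pairs have separated signed graphs once they are close enough to (3). Indeed, $1+\tau z_1z_2=0$ with $z_i\in K(G_i)$ would force both points to be real, and the real points of both sets are nonnegative. So the exceptional set of inputs in [1, Thm. 2] cannot be dropped.

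If instead $H_1=G_1$ is known exactly, take $M=-\tau G_1$, $K_1=K(G_2)$ and $(\beta,\gamma,\lambda)=(1,-1,\sqrt k/2)$. For $\alpha=0$, (10) reads
$$\tau k(\omega^2-1-\sqrt k\,\omega)/(1+\omega^2)^2<1 .$$
The left side is nonpositive for $\omega\le\sqrt k$, and at most $k/\omega^2<1$ otherwise. Thus (ii) holds with a small $\alpha>0$. For every $k$, the known plant is stable in feedback with any system whose SSG lies in a sufficiently small $K(G_2)^\varepsilon$, provided the loops are well-posed for all $\tau\in[0,1]$. ∎

## VI. Conclusions

We determined the tightest SSG rule for the networks of Section IV with scalar components bounded by lead or lag regions. The signs select one half of the unsigned rule in reciprocal networks and have no effect otherwise. They cannot rescue a feedback loop whose unsigned regions overlap, although they can help against exactly known linear dynamics. Our worst-case systems are Lipschitz but need not be differentiable. We have not determined the tightest rules for smooth components, or for networks with inner loops that contain no free signal.

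## Appendix

### A. Proof of Theorem 1

Replacing $(G,b)$ by $(-G,-b)$ and rescaling, we may assume $\sigma=1$ and $|a|=1$. Put $g_k=\operatorname{Im}G(j\omega_k)$ and $g=\min_kg_k>0$.

We use two small parameters, first $\delta$ and then $\mu$. Constants $C$ and $c>0$ depend on neither. Constants $C_\delta$ may depend on $\delta$, but not on $\mu$.

**Step 1: A path of gains.** Let $\Lambda_1=\operatorname{diag}(G(j\omega_k))$ and $P(\Lambda,x)=(\operatorname{Re}x^*\Lambda x,\,|\Lambda x|^2)$. We construct a Lipschitz path of diagonal matrices $\Lambda(\chi)$, $\chi\in[0,1]$, with $\Lambda(0)a=b$, $\Lambda(1)=\Lambda_1$, and
$$\operatorname{Im}a^*\Lambda(\chi)a\ge g\chi,\qquad \operatorname{dist}\big(P(\Lambda(\chi),a),\kappa(K)\big)\le\varepsilon/2.\tag{11}$$
Put
$$\zeta(\chi)=(1-\chi)a^*b+\chi a^*\Lambda_1a,\qquad \rho(\chi)=(1-\chi)|b|^2+\chi|\Lambda_1a|^2 .$$
Then $\operatorname{Im}\zeta\ge g\chi$. By convexity, $(\operatorname{Re}\zeta,\rho)\in\kappa(K)$ and $\rho\ge|\zeta|^2$.

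Since $m\ge2$, the unit sphere of the complex space $a^\perp$ is path connected. Hence there is a continuous path $\eta(\chi)\in a^\perp$ from $b-\zeta(0)a$ to $\Lambda_1a-\zeta(1)a$ with $|\eta|^2=\rho-|\zeta|^2$. Replace $\eta$ by a sufficiently fine piecewise linear interpolant. Define $\Lambda(\chi)$ by $\Lambda(\chi)a=\zeta(\chi)a+\eta(\chi)$, which is possible because no entry of $a$ vanishes. This gives (11).

**Step 2: A static nonlinearity.** For $x\in\mathbb C^m$ and $r\in\mathbb R$, define
$$\nu(x)=\sum_k\big||x_k|-|a_k||x|\big|,\qquad \chi=\min\Big\{1,\frac{|r|+\nu(x)}{\delta|x|}\Big\},$$
with $\chi=1$ at $x=0$, and put
$$\Phi(x,r)=(\Lambda(\chi)-\Lambda_1)x .$$
Then $|\Phi|\le C|x|$, and $\Phi=0$ unless $|r|<\delta|x|$. The map $\Phi(\cdot,r)$ commutes with diagonal unitary matrices. Since $|\nabla\chi|\le C/(\delta|x|)$ almost everywhere, $\Phi$ is globally Lipschitz with constant $C_\delta$.

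Every diagonal matrix $\Delta$ satisfies
$$\big|x^*\Delta x-|x|^2a^*\Delta a\big|\le2\|\Delta\|\,|x|\,\nu(x).$$
If $\chi<1$, then $\nu(x)\le\delta\chi|x|$. For small $\delta$, (11) therefore gives
$$\operatorname{Im}x^*\Lambda(\chi)x\ge\tfrac g2\chi|x|^2,\tag{12}$$
$$\operatorname{dist}\big(P(\Lambda(\chi),x),\,|x|^2\kappa(K)\big)\le(\varepsilon/2+C\delta)|x|^2.\tag{13}$$
For $\chi=1$, both estimates follow directly from the definition of $\Lambda_1$.

**Step 3: The system.** Let $p$ be the Hurwitz denominator of $G$. The filter
$$F_0(s)=\frac{p(-s)}{2p(s)}\big(G(s)-G(-s)\big)$$
is stable and strictly proper, and $|F_0(j\omega)|=|\operatorname{Im}G(j\omega)|$. Put $F=F_0q/(s+1)^{2m}$, where $q$ is the real polynomial of degree below $2m$ for which $F(\pm j\omega_k)=1$ for all $k$. Then $|F(j\omega)|^2\le C|\operatorname{Im}G(j\omega)|$.

With zero initial conditions, define $H$ by
$$\begin{aligned}
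v&=Fu, & e&=v-2\operatorname{Re}\textstyle\sum_kx_k,\\
\dot x_k&=j\omega_kx_k+\mu e, & \dot r&=\mu(|e|-r),\\
\phi&=\Phi(x,r), & d&=2\operatorname{Re}\textstyle\sum_k\phi_k,\\
H(u)&=Gu+Fd.
\end{aligned}$$
The equations for $x$ form a standard resonator bank; see [11] for the discrete-time version. If $v=0$, then $\frac{d}{dt}|x|^2=-\mu e^2$, and $e\equiv0$ forces $x=0$. Hence the bank is exponentially stable. So $H$ is a feedforward connection of stable filters and Lipschitz maps, and it is regular with feedthrough $G(\infty)$.

Put $\omega_{-k}=-\omega_k$, $x_{-k}=x_k^*$ and $\phi_{-k}=\phi_k^*$. We write $\sum_\pm$ for a sum over all $2m$ indices, while $x$ and $\phi$ remain vectors in $\mathbb C^m$. Then $e=Ev$ and $x_k=X_kv$, where
$$E=\frac1{1+\mu L},\qquad L(s)=\sum_\pm\frac1{s-j\omega_k},\qquad X_k=\frac{\mu E}{s-j\omega_k}.$$

We have $E(j\omega_l)=0$, $X_k(j\omega_k)=1$, and $X_k(j\omega_l)=0$ for $l\neq k$. Let $u=A\mathsf t_a$ and $x^0_k=Aa_ke^{j\omega_kt}$. By (5), the norms of $e$, $r$ and $x-x^0$ are bounded by a multiple of $\|\dot A\|$. Moreover, $\Phi(x^0,0)=(\Lambda(0)-\Lambda_1)x^0$. The Lipschitz property, (5) and the finite incremental gain now give (4). This proves statement 1.

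On the imaginary axis $L$ is imaginary, so $|E|^2+|\sum_\pm X_k|^2=1$. For $k\ne l$, at least one of $|\omega-\omega_k|$ and $|\omega-\omega_l|$ exceeds a fixed positive constant. Thus $|X_kX_l|\le C\mu|E|(|X_k|+|X_l|)$. Expanding the square gives, for small $\mu$,
$$|E|^2+\sum_\pm|X_k|^2\le1+C\mu,\qquad |\omega-\omega_k||X_k|\le\mu.\tag{14}$$

**Step 4: Transient estimates.** From now on let $0\ne u\in\mathcal L_2$, and put
$$D=\|e\|^2+\int\chi|x|^2dt .$$
Since $EF$ is a nonzero rational function, $D>0$. By (14), $D\le C\|u\|^2$. Also $r\ge0$ and $\|r\|\le\|e\|$. The signals $x,r$ and their derivatives are square-integrable, so $x$ and $r$ tend to zero.

Let $I=\{t:r<\delta|x|\}$. We claim that
$$\int_I|x||e|\le C\delta D,\qquad \int|x|(|e|+r)\le CD.\tag{15}$$
On $I$ we have $r|x|\le\delta\chi|x|^2$, so $\int_Ir|x|\le\delta D$. Off $I$ we have $\chi=1$, so $\int_{I^c}|x|(|e|+r)\le CD$.

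Consider $W=|x|\min\{r,\delta|x|\}$, which vanishes at $t=0$ and at infinity. Since $\big|\frac d{dt}|x|\big|\le\sqrt m\,\mu|e|$, almost everywhere
$$\frac{\dot W}{\mu}\ge\begin{cases}(1-\sqrt m\,\delta)|x||e|-r|x|&\text{on }I,\\ -2\sqrt m\,\delta|x||e|&\text{off }I.\end{cases}$$
Integrating proves the first bound in (15), and the second follows.

**Step 5: Evaluating multipliers at the tones.** Write $\alpha\approx\beta$ if $|\alpha-\beta|\le(C\delta+C_\delta\mu)D$. Let $h$ be a fixed bounded function on $\mathbb R$ that is smooth near each $\pm\omega_k$, and put
$$B_h(f_1,f_2)=\frac1{2\pi}\int_{\mathbb R}h\,\tilde f_1^*\tilde f_2\,d\omega .$$
For $f\in\{x_k,\phi_k\}$, let $f^\circ=(\dot f-j\omega_kf)/\mu$. Then $|f|\le C|x|$ and $|f^\circ|\le C_\delta(|e|+r)$. For $x_k$ this holds because $x_k^\circ=e$. For $\phi_k$, pass to the coordinates $x_ke^{-j\omega_kt}$ and use the commutation and Lipschitz properties of $\Phi$.

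For $f_1\in\{x_k,\phi_k\}$ and $f_2\in\{x_l,\phi_l\}$, we claim
$$B_h(f_1,f_2)\approx\mathbf 1_{k=l}\,h(\omega_k)\int f_1^*f_2.\tag{16}$$
Taylor expansion for $k=l$, or linear interpolation for $k\ne l$, gives
$$h(\omega)=\mathbf 1_{k=l}h(\omega_k)+\alpha(\omega-\omega_k)+\beta(\omega-\omega_l)+h_2(\omega)(\omega-\omega_k)(\omega-\omega_l),$$
with constants $\alpha,\beta$ and a bounded function $h_2$. By Plancherel's theorem, the error in (16) is at most
$$C\mu\int\big(|f_1^\circ||f_2|+|f_1||f_2^\circ|\big)+C\mu^2\|f_1^\circ\|\|f_2^\circ\|.$$
This is at most $C_\delta\mu D$ by (15).

Likewise, $|h(\omega)-h(\omega_l)|\le C|\omega-\omega_l|$ gives $B_h(e,f_2)\approx h(\omega_l)\int ef_2$. As $\phi$ vanishes off $I$, (15) gives $\int e\phi_l\approx0$. Integrating $\frac d{dt}|x_l|^2=2\mu e\operatorname{Re}x_l$ gives $\operatorname{Re}\int ex_l=0$. Therefore
$$B_h(e,\phi_l)\approx0,\qquad \operatorname{Re}B_h(e,x_l)\approx0\ \text{ for real }h.\tag{17}$$

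Insert $v=e+\sum_\pm x_k$ and $d=\sum_\pm\phi_k$ into (16) and (17). We obtain
$$[u,Fd]\approx2\int x^*\phi,\qquad [Gu,Fd]\approx2\int(\Lambda_1x)^*\phi,\qquad \|Fd\|^2\approx2\int|\phi|^2.\tag{18}$$
Here the first two quantities equal $B_h(v,d)$ with $h=2\cdot\mathbf 1_{\omega>0}F/F^*$ and $h=2\cdot\mathbf 1_{\omega>0}G^*F/F^*$, respectively. The third equals $B_{|F|^2}(d,d)$.

**Step 6: The sign.** Take
$$h=\min\{|\operatorname{Im}G|/|F|^2,\ 1+\max\nolimits_kg_k\}.$$
By Step 3, $h\ge c$ almost everywhere. Near $\pm\omega_k$ it is smooth, with $h(\pm\omega_k)=g_k$. By (16) and (17),
$$\operatorname{Im}[u,Gu]\ge B_h(v,v)\approx B_h(e,e)+2\int\operatorname{Im}x^*\Lambda_1x .$$
Adding the imaginary part of the first relation in (18) and using (12), we find
$$\operatorname{Im}[u,H(u)]\ge c\|e\|^2+g\int\chi|x|^2-(C\delta+C_\delta\mu)D .$$
For $\delta$ and then $\mu$ small, this is positive for every $u\ne0$. Hence $\mathrm{SSG}(H)\subset\mathbb C_1$.

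**Step 7: Gain and angle.** Put $J(\omega)=\sum_\pm|X_kF|^2(j\omega)$, so that $\frac1{2\pi}\int J|\tilde u|^2=2\|x\|^2$. The functions $F(j\omega)$ and $\kappa(G(j\omega))$ are bounded and Lipschitz, and $F(j\omega_k)=1$. Thus (14) gives $J\le1+C\mu$ and
$$\Big|2\int P(\Lambda_1,x)\,dt-\frac1{2\pi}\int J\kappa(G)|\tilde u|^2d\omega\Big|\le C\mu\|u\|^2 .$$
Together with (18), this shows that $(\langle u,H(u)\rangle,\|H(u)\|^2)$ differs by at most $(C\delta+C_\delta\mu)\|u\|^2$ from
$$\frac1{2\pi}\int\max\{1-J,0\}\,\kappa(G)|\tilde u|^2d\omega+2\int P(\Lambda(\chi),x)\,dt .$$
By (13), this is a combination of points within $\varepsilon/2+C\delta$ of the convex set $\kappa(K)$. The weights are nonnegative, and their total differs from $\|u\|^2$ by at most $C\mu\|u\|^2$. Therefore the point $z'\in Z(u,H(u))$ satisfies
$$\operatorname{dist}(\kappa(z'),\kappa(K))\le\varepsilon/2+C\delta+C_\delta\mu<\varepsilon$$
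for $\delta$ and then $\mu$ small. With Step 6, this proves statement 2.

Finally, choose finitely many inputs whose points form an $\varepsilon/2$-net of $\mathrm{SSG}(G)$. For each of them, (14) and dominated convergence give $\|H(u)-Gu\|\le C\|x\|\to0$ as $\mu\to0$. The points of $H$ and $G$ both lie in $\mathbb C_1$, where $\kappa$ is a homeomorphism. So they are within $\varepsilon/2$ of each other for small $\mu$, which proves statement 3. ∎
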